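# A SHARP THRESHOLD FOR SUPERLINEAR CONVERGENCE OF A CORRECTED FORM OF MARWIL'S SPARSE MINIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Marwil's algorithm discards small components of the step before it updates a sparse Hessian approximation. A component is discarded when it is below $1/M$ times the norm of the step on its row pattern. We determine how far the claim of local linear convergence can be improved, assuming a Lipschitz Hessian that is positive definite at the solution.

As printed, the algorithm can break down arbitrarily near the solution, for every $M\ge2$, whenever that Hessian is irreducible tridiagonal of order at least four. Evaluating the gradient difference along the truncated step removes this defect. The corrected algorithm is locally Q-superlinear on all problems with at most $m$ nonzeros per row and condition number below $\kappa$ if and only if

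$$M^2\ge\max\{m,\ (m-1)(\kappa+1)^2/(4\kappa)\}.$$

When this inequality fails, there are quadratics on which convergence is only linear from an open set of starting data. For full patterns we also find the exact worst-case linear rate.

## 1. INTRODUCTION

Let $x^*$ be a stationary point of $f\in C^2(D)$, where $D\subset R^n$ is open and convex. Write $g=\nabla f$ and $H=\nabla^2f(x^*)$. Let $G$ be a graph on $\{1,\dots,n\}$, and let $W$ be the space of symmetric matrices whose off-diagonal nonzeros lie on edges of $G$. Throughout, $H$ is positive definite and

$$\nabla^2f(x)\in W,\qquad \|\nabla^2f(x)-H\|_F\le L\|x-x^*\|\qquad(x\in D).\tag{1.1}$$

A sparse secant method takes the step $d=-B^{-1}g(x)$ with $B\in W$. It then replaces $B$ by the nearest matrix in $W$ that satisfies a secant equation. This update is due to Marwil [8] and Toint [12].

The algorithm in [8] has one further feature. To control the conditioning of the update, it imposes the secant equation along a vector $s$ obtained by deleting small components of $d$. A fixed parameter $M\ge2$ governs the deletion. Theorem 6.1 of [8] asserts local linear convergence for every such $M$.

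For $s=d$, superlinear convergence was proved by Toint [13], and it follows from the general theory of Dennis and Walker [4]. Steihaug [11] bounded the eigenvalues of the update system and allowed it to be solved inexactly. Dennis and Walker [5] studied perturbations of the secant equation that preserve linear convergence of Schubert's method. Explicit superlinear rates for dense updates appear in [7], [10], and in [9] for greedily chosen update directions.

These results do not decide the rate when components are deleted. The usual argument gives $(B_k-H)s_k=o(\|s_k\|)$, whereas the Dennis–Moré criterion [2] requires the same along $d_k$. For fixed $M$, the deletion rule lets the two directions differ by a fixed angle.

We first show that the algorithm printed in [8] need not converge locally (Theorem 4.1). It pairs $s$ with the gradient difference along $d$, while its convergence proof needs the difference along $s$. The rest of the paper treats the corrected algorithm, which uses the latter.

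Suppose that each row of the pattern has at most $m$ entries, where $m\ge2$ and $M^2\ge m$. Put

$$\kappa_*=\frac{\bigl(M+\sqrt{M^2-m+1}\bigr)^2}{m-1}.\tag{1.2}$$

If the condition number $\kappa(H)$ is below $\kappa_*$, the corrected algorithm is locally Q-superlinear, although $M$ is fixed (Theorem 5.2). The reason is that symmetry makes each step nearly $H$-conjugate to its own truncation, unless it is much shorter than the previous step. Below $\kappa_*$ such conjugacy is impossible.

The number $\kappa_*$ cannot be increased (Theorem 6.1). Corollary 6.2 gives the exact worst-case rate beyond it for full patterns. For $M^2>m$ it also identifies all connected patterns on which $\kappa_*$ is sharp. These include periodic band and grid patterns of arbitrarily large order.

## 2. NOTATION AND TECHNICAL PRELIMINARIES

Unmarked norms are Euclidean or spectral. We translate so that $x^*=0$. Multiplying $f$ and $B_0$ by the same positive number does not change the iterates, so we normalize $\lambda_{\min}(H)=1$.

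**Definition 2.1** Let $N_i$ consist of $i$ and its neighbors in $G$, so that $|N_i|\le m$. For $d\in R^n$, let $d_{(i)}$ agree with $d$ on $N_i$ and vanish elsewhere. A set of vertices is a *perfect code* if it meets every $N_i$ in exactly one element.

**Definition 2.2** For $d\in R^n$, the *dropped set* is

$$T=\{i:\ |e_i^Td|<\|d_{(i)}\|/M\},$$

and the *kept set* $K$ is its complement. Write $d=s+t$, with $s$ supported on $K$ and $t$ on $T$. We call $s$ the *truncation* of $d$.

Let $T'$ be the set of elements of $T$ that have a neighbor in $K$. Write $t=t'+t''$, with $t'$ supported on $T'$ and $t''$ on $T\setminus T'$. Finally, put

$$\tau=\frac{\sqrt{m-1}}{M},\qquad \hat\tau=\sqrt{\frac{m-1}{M^2-1}}.$$

**Lemma 2.3** Let $M^2\ge m$ and $d\ne0$. Then

(a) $\|t'\|\le\tau\|s+t'\|$;

(b) $\|t\|\le\hat\tau\|d\|$;

(c) $\|s\|\ge c_0\|d\|$, where $c_0=\max\{n^{-1/2},(1-\hat\tau^2)^{1/2}\}$.

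If $G$ is complete, then $\|t\|\le\tau\|d\|$.

Proof: For $j\in K\cup T'$ the set $N_j$ meets $K$, so $|N_j\cap T|\le m-1$. Summing the squares of the inequalities that define $T$ gives

$$M^2\|t\|^2\le\sum_{i\in T}\|d_{(i)}\|^2=\sum_j|N_j\cap T|\,(e_j^Td)^2\le(m-1)\|s+t'\|^2+m\|t''\|^2.\tag{2.1}$$

Subtracting $M^2\|t''\|^2$ proves (a). The right side of (2.1) is at most $(m-1)\|d\|^2+\|t\|^2$, which proves (b).

A component of largest modulus is kept, because $M^2\ge m$. Together with (b), this proves (c). In a complete graph, $K\neq\emptyset$ implies $t=t'$. ∎

For $M^2\ge m$, let $\tau_G$ be the supremum of $\|t'\|/\|s+t'\|$ over $d\ne0$. Thus $\tau_G\le\tau$.

**Lemma 2.4** If $G$ is connected, $M^2>m$ and $\tau_G=\tau$, then $G$ is $(m-1)$-regular and has a perfect code.

Proof: Take a maximizing sequence of unit vectors. Pass to a subsequence that has a fixed dropped set $T$ and converges to some $d$. Decompose $d$ according to this fixed $T$.

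Then $M|e_i^Td|\le\|d_{(i)}\|$ on $T$, the reverse inequality holds on $K$, and $M^2\|t'\|^2=(m-1)\|s+t'\|^2$. Since $M^2>m$, (2.1) forces $t''=0$ and equality throughout.

It follows that $M|e_i^Td|\ge\|d_{(i)}\|$ for every $i$. A zero component therefore has only zero neighbors, and connectedness shows that $d$ has no zero component. Hence $T=T'$, and equality in (2.1) gives $|N_j\cap T|=m-1$ for every $j$. Each $N_j$ also meets $K$. It therefore has $m$ elements, exactly one of which is in $K$. ∎

For $0<z\le1$ define

$$\chi(z)=\frac{1+\sqrt{1-z^2}}{1-\sqrt{1-z^2}},$$

and set $\chi(0)=\infty$. This function is strictly decreasing, and $\chi(\tau)=\kappa_*$. For $\kappa\ge1$, the condition $\kappa<\chi(z)$ is equivalent to $z<2\sqrt\kappa/(\kappa+1)$. This last quantity is the classical bound, from Wielandt's inequality [6], on the sine of the angle between conjugate vectors. The next two lemmas give the forms of that inequality that we need.

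**Lemma 2.5** Let $M^2\ge m$ and $\kappa=\kappa(H)<\chi(\tau_G)$. Then every $d$ and its truncation satisfy

$$s^THd\ge\gamma\|s\|\,\|d\|,\qquad\gamma=\frac{c_0}{2}\Bigl[(\kappa+1)\sqrt{1-\tau_G^2}-(\kappa-1)\Bigr]>0.\tag{2.2}$$

Proof: Since $\|H-\frac{\kappa+1}2I\|\le\frac{\kappa-1}2$, all vectors $s,v$ satisfy

$$s^THv\ge\tfrac{\kappa+1}2\,s^Tv-\tfrac{\kappa-1}2\,\|s\|\,\|v\|.\tag{2.3}$$

Take $v=s+t'$. No edge joins $K$ to $T\setminus T'$, so $s^THd=s^THv$. Moreover $s^Tv=\|s\|^2\ge(1-\tau_G^2)^{1/2}\|s\|\|v\|$, and $\|v\|\ge c_0\|d\|$. ∎

For $0<z\le 1$ and $\kappa\ge\chi(z)$, let

$$p(z,\kappa)=\frac{z^2}{2\kappa}\Bigl[\kappa+1+\sqrt{(\kappa+1)^2-4\kappa/z^2}\Bigr].\tag{2.4}$$

This is the larger root of

$$\kappa p^2/z^2-(\kappa+1)p+1=0,\tag{2.5}$$

and it satisfies $z^2/2<p(z,\kappa)\le z^2$.

**Lemma 2.6** Let $0<z\le1$, $\kappa\ge\chi(z)$ and $p=p(z,\kappa)$.

(a) Suppose that $I\preceq H\preceq\kappa I$. Let $u=s+t\ne0$ satisfy $s^Tt=0$, $s^THu=0$ and $\|t\|\le z\|u\|$. Then $\|t\|\le p\|Hu\|$.

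(b) If $z<1$, there is a symmetric $2\times2$ matrix $h$ with eigenvalues $1$ and $\kappa$ such that $h_{12}<0$ and $h\,(\sqrt{1-z^2},\,z)^T=(0,\,z/p)^T$.

Proof: (a) Put $w=Hu$. Since $(H-I)(\kappa I-H)\succeq0$,

$$\|w\|^2-(\kappa+1)u^Tw+\kappa\|u\|^2\le0.$$

Here $u^Tw=t^Tw\le\|t\|\|w\|$ and $\|u\|\ge\|t\|/z$. The polynomial in (2.5) is therefore nonpositive at $\|t\|/\|w\|$.

(b) Put $u=(\sqrt{1-z^2},z)^T$ and $w=(0,z/p)^T$. The vectors $w-u$ and $\kappa u-w$ are nonzero, and (2.5) says that they are orthogonal. Let $h$ have them as eigenvectors, with eigenvalues $\kappa$ and $1$ respectively. Their sum is $(\kappa-1)u$ and $\kappa>1$, so $hu=w$. The first row of this equation and $h_{11}>0$ give $h_{12}<0$. ∎

## 3. PROPERTIES OF THE UPDATE

For $B\in W$ and $s,y\in R^n$, formulas (3.3) and (3.4) of [8] produce

$$B_+=B+\sum_{i:\,s_{(i)}\ne0}\lambda_i\bigl(e_is_{(i)}^T+s_{(i)}e_i^T\bigr).\tag{3.1}$$

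The multipliers are determined by

$$e_i^TB_+s=e_i^Ty\qquad\text{whenever }s_{(i)}\ne0.\tag{3.2}$$

The matrices in the sum are normals, within $W$, to the constraints (3.2). Hence $B_+$ is the solution of (3.2) in $W$ that is nearest to $B$ in the Frobenius norm. If $s=0$, then $B_+=B$.

The following estimate is the standard projection argument for least-change updates [3], [4].

**Lemma 3.1** Let $y=Js$, where $J\in W$ and $\|J-H\|_F\le\ell$. Put $E=B-H$ and $E_+=B_+-H$. There is a number $a\ge0$ such that

$$\|E_+\|_F^2\le\|E\|_F^2-a^2+\ell^2,\qquad\|Es\|\le a\|s\|,\qquad\|E_+-E\|_F\le a+\ell.\tag{3.3}$$

Proof: Let $\Pi$ be the orthogonal projector of $W$ onto $\{X\in W:Xs=0\}$. The constraints (3.2) are equivalent to $(B_+-J)s=0$. Hence

$$E_+=\Pi E+(I-\Pi)(J-H).$$

Take $a=\|(I-\Pi)E\|_F$. The three inequalities follow in turn from orthogonality, from $(\Pi E)s=0$, and from the triangle inequality. ∎

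## 4. THE ALGORITHMS

Start with $x_0\in D$ and a positive definite $B_0\in W$. As long as $g_k=g(x_k)\ne0$, do the following.

1. Solve $B_kd_k=-g_k$ and put $x_{k+1}=x_k+d_k$.
2. Let $s_k$ be the truncation of $d_k$.
3. In **Algorithm A**, put $y_k=g_{k+1}-g_k$. In **Algorithm B**, put $y_k=g(x_k+s_k)-g_k$.
4. Obtain $B_{k+1}$ from $B_k,s_k,y_k$ by (3.1) and (3.2).

Algorithm A is the one stated in Section 5 of [8]. The mean value estimate (6.2) in that paper's convergence proof requires the $y_k$ of Algorithm B. This costs a second gradient evaluation when $s_k\ne d_k$. The next theorem shows that no other proof could cover Algorithm A.

**Theorem 4.1** Suppose that the variables can be numbered so that $2\in N_1$, $3\notin N_1$, and $H_{i2}\ne0$ for some $i\in N_3\setminus N_1$. Then there is an $M_0$ with the following property. For each $M\ge M_0$, every neighborhood of $(x^*,H)$ in $R^n\times W$ contains

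(a) a starting pair for which the system $B_1d_1=-g_1$ of Algorithm A has no solution;

(b) starting pairs for which $B_0$ and $B_1$ are positive definite and $\|x_2\|$ is arbitrarily large.

If $2\notin N_3$, one can take $M_0=2$.

Proof: Let $w$ have components $H_{i2}$ for $i\in N_3\setminus N_1$, and zeros elsewhere. Let $X\in W$ have third column $w$, third row $w^T$, and no other nonzeros. Since $X\ne0$, there is a real $\beta_1$ for which $H+\beta_1X$ has a negative eigenvalue. Take $M_0=2$ if $2\notin N_3$, and $M_0=\max\{2,(1+\beta_1^2)^{1/2}\}$ otherwise.

Fix an arbitrarily small $\eta>0$. For $\beta$ between $0$ and $\beta_1$, and small $\sigma>0$, put

$$B_0=H+\eta e_3e_3^T,\qquad d_0=\sigma^2(e_1+\beta\sigma e_2+\sigma e_3).$$

By the inverse function theorem, the equation $g(x_0)=-B_0d_0$ has a solution $x_0=O(\sigma^2)$ that is continuous in $\beta$. From $(x_0,B_0)$ the first step is $d_0$. All estimates below are uniform in $\beta$.

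For small $\sigma$, index 1 is kept and index 2 is dropped. Index 3 is kept by the choice of $M_0$. Thus $s_0=\sigma^2(e_1+\sigma e_3)$, while $y_0=Hd_0+O(\sigma^4)$. With $\Delta=B_1-B_0$, the constraints (3.2) read

$$\Delta_{i1}+\sigma\Delta_{i3}=\beta\sigma H_{i2}-\eta\sigma\,e_i^Te_3+O(\sigma^2),\qquad i\in N_1\cup N_3.$$

The position $(1,3)$ is outside the pattern, so different equations involve different unknowns. For $i\in N_1$ the least-change solution is $O(\sigma)$. For $i\in N_3\setminus N_1$ we have $\Delta_{i1}=0$, and the equation determines $\Delta_{i3}$. Therefore

$$B_1=H+\beta X+O(\sigma),\qquad g_1=y_0-B_0d_0=-\sigma^3\bigl(\eta e_3+O(\sigma)\bigr).\tag{4.1}$$

For small $\sigma$, the matrix $B_1$ is positive definite at $\beta=0$ and has a negative eigenvalue at $\beta_1$. It is continuous in $\beta$. Let $\beta_*$ be the first value, moving from $0$ to $\beta_1$, at which it is singular. Let $v$ be a unit null vector there. By (4.1),

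$$0=v^TB_1v\ge1-2|\beta_1|\,\|w\|\,|e_3^Tv|-O(\sigma).$$

Hence $|e_3^Tv|$ is bounded away from zero as $\sigma\to0$. For small $\sigma$, (4.1) now gives $v^Tg_1\ne0$, which proves (a).

Keep this $\sigma$, and let $\beta$ approach $\beta_*$ from the side of $0$. A bounded subsequence of the steps $d_1$ would give a solution of the system at $\beta_*$. Thus $\|d_1\|\to\infty$, which proves (b). ∎

The theorem applies with $M_0=2$ whenever $G$ has an induced path on four vertices whose middle edge carries a nonzero entry of $H$. This includes every irreducible tridiagonal Hessian of order at least four. The corresponding positive definite quadratics satisfy all the hypotheses of [8, Theorem 6.1].

From here on we consider Algorithm B.

## 5. CONVERGENCE

Write $E_k=B_k-H$. Termination at $x^*$ counts as superlinear convergence, so in discussing rates we consider only infinite runs.

The first part of the next lemma is a bounded deterioration argument in the manner of [1]. The additional ingredient is (5.2).

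**Lemma 5.1** Let $0<\delta<\delta'<1/2$. There is an $\varepsilon>0$ such that, if $\|E_0\|_F\le\delta$ and $\|x_0\|<\varepsilon$, then Algorithm B is well defined, $x_k\to0$ Q-linearly, and $\|E_k\|_F\le\delta'$. Moreover, there are numbers $b_k\ge0$ with

$$\sum_kb_k^2\le16\delta'^2,\qquad\|E_ks_k\|\le b_k\|s_k\|,\tag{5.1}$$

$$|s_{k+1}^THd_{k+1}|\le b_k\|s_{k+1}\|\,\|d_k\|.\tag{5.2}$$

The same holds if step 2 chooses any $s_k$ with $\|s_k\|\le\|d_k\|$.

Proof: Fix $r$ with $\delta'/(1-\delta')<r<1$. Choose $\varepsilon$ so that the ball of radius $3\varepsilon$ lies in $D$ and

$$\frac{\delta'+3L\varepsilon}{1-\delta'}\le r,\qquad\frac{9L^2\varepsilon^2}{1-r^2}\le\min\{\delta'^2-\delta^2,\ \delta'^2/4\}.$$

Assume that $\|E_j\|_F\le\delta'$ and $\|x_j\|\le r^j\|x_0\|$ for $j\le k$. Then $\|B_k^{-1}\|\le1/(1-\delta')$. The identity

$$x_{k+1}=B_k^{-1}(E_kx_k+Hx_k-g_k)$$

gives $\|x_{k+1}\|\le r\|x_k\|$. In particular, $(1-r)\|x_k\|\le\|d_k\|\le2\|x_k\|$.

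Let $J_k$ and $\bar J_k$ be the averages of $\nabla^2f$ over $[x_k,x_k+s_k]$ and $[x_k,x_{k+1}]$. Both are within $\ell_k=3L\|x_k\|$ of $H$ in the Frobenius norm, and $y_k=J_ks_k$. Let $a_k$ be the number given by Lemma 3.1. Summing (3.3) yields

$$\|E_{k+1}\|_F^2+\sum_{j\le k}a_j^2\le\delta^2+\sum_{j\le k}\ell_j^2\le\delta'^2.$$

This completes the induction.

Next,

$$B_{k+1}d_{k+1}=-g_{k+1}=E_kd_k-(\bar J_k-H)d_k,\tag{5.3}$$

so $\|d_{k+1}\|\le\|d_k\|$. Rearranging (5.3),

$$Hd_{k+1}=E_{k+1}(d_k-d_{k+1})-(E_{k+1}-E_k+\bar J_k-H)d_k.$$

Multiply on the left by $s_{k+1}^T$. Because $E_{k+1}$ is symmetric, $\|s_{k+1}^TE_{k+1}\|\le a_{k+1}\|s_{k+1}\|$. This proves (5.2) with

$$b_k=2a_{k+1}+a_k+2\ell_k.$$

Finally, $b_k\ge a_k$ and $(\sum b_k^2)^{1/2}\le2\delta'+\delta'+\delta'$, which gives (5.1). ∎

In this region $\|x_k\|$, $\|d_k\|$ and $\|g_k\|$ agree up to constant factors.

**Theorem 5.2** Let $M^2\ge m$ and $\kappa(H)<\chi(\tau_G)$. The latter holds in particular when $\kappa(H)<\kappa_*$. From the starting pairs of Lemma 5.1, Algorithm B converges Q-superlinearly, and

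$$\|d_k\|\le\Bigl(\frac{4\delta'}{\gamma\sqrt k}\Bigr)^k\|d_0\|\qquad(k\ge1),\tag{5.4}$$

where $\gamma$ is given by (2.2).

Proof: By Lemma 2.3(c), $s_{k+1}\ne0$. Comparing (2.2) with (5.2) gives

$$\|d_{k+1}\|/\|d_k\|\le b_k/\gamma\to0.$$

The arithmetic–geometric mean inequality and (5.1) give (5.4). ∎

The proof applies to other choices of direction. Let $\kappa=\kappa(H)$, and let $\theta$ be a fixed acute angle with $\sin\theta<2\sqrt\kappa/(\kappa+1)$. By (2.3), Q-superlinear convergence holds for any $s_k$ with $0<\|s_k\|\le\|d_k\|$ that makes an angle of at most $\theta$ with $d_k$.

Symmetry of the update is essential. Take any $H$ with the full $2\times2$ pattern, and let $u=(1,\xi)^T$ with $0<\xi<1/M$. Use Schubert's nonsymmetric update in step 4, starting from

$$B_0=H+(\eta/\xi)Hue_2^T$$

with $\eta>0$ small. On the quadratic $\frac12x^THx$, with $x_0$ a multiple of $u$, every $s_k$ is a multiple of $e_1$. The matrix never changes, and $x_{k+1}=\eta x_k/(1+\eta)$. That method is therefore only linear, however large $M$ is.

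Above the threshold, (5.2) still limits the linear rate.

**Theorem 5.3** Let $z\in(0,1]$ satisfy $\|t\|\le z\|d\|$ for every $d$. Let $\kappa\ge\max\{\kappa(H),\chi(z)\}$ and $p=p(z,\kappa)$. From the starting pairs of Lemma 5.1, Algorithm B satisfies

$$\limsup_k\|x_k\|^{1/k}\le\frac{\delta'p}{1-\delta'p}.\tag{5.5}$$

Proof: Let $Q$ be the right side, and fix $Q_1\in(Q,1)$. Put $q_k=\|g_{k+1}\|/\|g_k\|$. By (5.3), $q_k\le1$. We claim that, for all large $k$,

$$q_k\le Q_1\quad\text{or}\quad q_{k-1}\le Q_1^2.\tag{5.6}$$

Suppose that both fail along a subsequence. There $\|d_{k-1}\|=O(\|d_k\|)$. Pass to a further subsequence on which

$$d_k/\|d_k\|\to u,\qquad s_k/\|d_k\|\to s,\qquad E_k\to E,$$

and put $t=u-s$. Then $s^Tt=0$, $\|t\|\le z\|u\|$ and $\|E\|\le\delta'$. From (5.1) we get $Es=0$, and from (5.2) we get $s^THu=0$.

Lemma 2.6(a) gives $\|Eu\|=\|Et\|\le\delta'p\|Hu\|$. By (5.3), along the subsequence,

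$$q_k\to\frac{\|Eu\|}{\|Hu+Eu\|}\le Q.$$

This contradiction proves (5.6).

Pair each large index $k$ having $q_k>Q_1$ with $k-1$. By (5.6) these pairs are disjoint, and each has $q_{k-1}q_k\le Q_1^2$. Hence $\|g_k\|=O(Q_1^k)$. Let $Q_1$ decrease to $Q$. ∎

## 6. LOWER BOUNDS

We now construct problems on which the update never detects the error in $B_0$.

**Theorem 6.1** Let $G$ be connected and $(m-1)$-regular, and let $\kappa>1$. Assume one of the following.

(i) $M^2<m$. In this case put $p=1$.

(ii) $M^2\ge m$, $\kappa>\kappa_*$, and $G$ has a perfect code. In this case put $p=p(\tau,\kappa)$.

Then there are a number $p_1\in(0,1]$, as close to $p$ as desired, a positive vector $u$, and matrices $H,F\in W$ such that:

- $H$ is negative on every edge, $\lambda_{\min}(H)=1$ and $\kappa(H)<\kappa$;
- $\|F\|=1$, and $\|F\|_F=1$ if $G$ is complete.

For every $\eta\in(0,1/2)$, the following statements hold for Algorithm B, with

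$$\bar B=H-\eta F,\qquad q=\frac{\eta p_1}{1-\eta p_1}.$$

(a) Let $f(x)=\frac12x^THx$ and $B_0=\bar B$, and let $x_0$ be a nonzero multiple of $u$. Then $B_k=\bar B$ and $x_k=(-q)^kx_0$ for all $k$.

(b) Let $f$ be any function satisfying (1.1) with this $H$, and let $0<\zeta<\min\{q,1-q\}$. There is an open set of starting pairs, containing $(\alpha u,\bar B)$ for all small $\alpha\ne0$, on which

$$q-\zeta<\frac{\|x_{k+1}\|}{\|x_k\|}<q+\zeta\qquad\text{for all }k.\tag{6.1}$$

Proof: *Construction.* In case (i), let $K=\emptyset$, $u=(1,\dots,1)^T$, $H_0=I$ and $p_1=1$. Every component of $u$ is dropped, since $M<\sqrt m$.

In case (ii), let $K$ be a perfect code. Choose $z<\tau$ and $\kappa_1<\kappa$, close enough to $\tau$ and $\kappa$ that $\kappa_1>\chi(z)$. Put $p_1=p(z,\kappa_1)$, which can be made arbitrarily close to $p$.

Let $u$ equal $\sqrt{1-z^2}$ on $K$ and $z/\sqrt{m-1}$ elsewhere. Then $\|u_{(i)}\|=1$ for every $i$, and

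$$\frac{z^2}{m-1}<\frac1{M^2}\le1-\tau^2<1-z^2.$$

Thus $K$ is the kept set of $u$, and all the tests hold strictly.

Take $h$ from Lemma 2.6(b), applied to $z$ and $\kappa_1$. The sets $N_v$, $v\in K$, partition the vertices. For $v\in K$ and $j\in N_v\setminus\{v\}$ put

$$(H_0)_{vv}=h_{11},\qquad(H_0)_{jj}=h_{22},\qquad(H_0)_{vj}=(H_0)_{jv}=\frac{h_{12}}{\sqrt{m-1}},$$

and let all other entries vanish. Each block is orthogonally similar to $h\oplus h_{22}I_{m-2}$. The spectrum of $H_0$ therefore lies in $[1,\kappa_1]$.

In both cases let $T$ be the complement of $K$, and let $P$ be the coordinate projector onto $T$. By construction,

$$H_0u=Pu/p_1.$$

The number $\nu=|N_i\cap T|$ does not depend on $i$. Let $F_{ij}=1/\nu$ when $i,j\in T$ and $j\in N_i$, and let $F_{ij}=0$ otherwise. Then $F$ is symmetric, and its $T\times T$ block is stochastic. Hence $\|F\|=1$ and $0\preceq P-F\preceq2I$. Also, $P-F$ annihilates every vector that is constant on $T$. If $G$ is complete, $F$ has rank one.

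For small $\omega>0$, set

$$H=H_0+\omega(P-F).$$

This matrix is negative on every edge, and $I\preceq H\prec\kappa I$. The eigenvalue $1$ of $H_0$ has an eigenvector that is constant on $T$, so $\lambda_{\min}(H)=1$.

Since $Hu=Fu/p_1$, the matrix

$$\Gamma=I-\bar B^{-1}H=-\eta\bar B^{-1}F$$

satisfies $\Gamma u=-qu$.

*Proof of (a).* Suppose that $B_k=\bar B$ and that $x_k$ is a nonzero multiple of $u$. Then $x_{k+1}=-qx_k$, and $d_k$ is a nonzero multiple of $u$. So $s_k$ is supported on $K$ and $Fs_k=0$. Therefore $\bar Bs_k=Hs_k=y_k$, and $B_{k+1}=\bar B$.

*Proof of (b).* The matrix $\bar B$ is symmetric, positive definite and irreducible, with nonpositive off-diagonal entries. Such a matrix has an entrywise positive inverse [14]. Thus $\eta\bar B^{-1}F$ has zero columns on $K$ and positive columns on $T$.

Its $T\times T$ block has the positive eigenvector $u|_T$, with eigenvalue $q$. By Perron's theorem, $-q$ is a simple eigenvalue of $\Gamma$, and all other eigenvalues have smaller modulus.

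Let $V$ be the complementary invariant subspace. Choose a norm $|\cdot|$ on $V$ in which $\Gamma|_V$ has norm less than $q$. For $\rho>0$ consider the cone

$$C=\{\alpha u+v:\ \alpha\ne0,\ v\in V,\ |v|\le\rho|\alpha|\}.$$

The map $\Gamma$ sends $C$ into a cone of the same form with smaller $\rho$. Fix a sufficiently small $\rho$. By compactness of the set of unit vectors in $C$, there is a neighborhood $\mathcal U$ of $\Gamma$ such that, for $x\in C$ and $\Gamma'\in\mathcal U$,

- $\Gamma'x\in C$ and $\bigl|\,\|\Gamma'x\|/\|x\|-q\,\bigr|<\zeta$;
- $(\Gamma'-I)x$ has dropped set $T$ and has no zero component on $K$.

The second property holds because the tests for $u$ are strict.

The iteration has the form $x_{k+1}=\Gamma_kx_k$, where

$$\Gamma_k=I-B_k^{-1}\int_0^1\nabla^2f(\theta x_k)\,d\theta.$$

Choose $\mu,\varepsilon>0$ so that $B_k$ is nonsingular and $\Gamma_k\in\mathcal U$ whenever $\|B_k-\bar B\|_F\le2\mu$ and $\|x_k\|\le\varepsilon$. Decrease $\varepsilon$ until $3L\varepsilon\le\mu$ and the ball of radius $3\varepsilon$ lies in $D$. Take

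$$x_0\in\operatorname{int}C,\qquad\|x_0\|<\varepsilon,\qquad\|B_0-\bar B\|_F<\mu.$$

Suppose that $\Gamma_0,\dots,\Gamma_k\in\mathcal U$. Then $x_0,\dots,x_{k+1}$ lie in $C$ and decrease in norm. The vectors $s_0,\dots,s_k$ have support exactly $K$.

In case (i), this gives $B_{k+1}=B_0$. In case (ii), row $i$ of the secant equation contains just one unknown. It is the entry $(i,v)$, where $v$ is the unique element of $N_i\cap K$. Hence $B_{k+1}$ agrees with $B_0$ on $T\times T$. Elsewhere it agrees with $J_k$, the average Hessian over $[x_k,x_k+s_k]$.

Since $\bar B$ agrees with $H$ outside $T\times T$, in both cases

$$\|B_{k+1}-\bar B\|_F\le\mu+3L\varepsilon\le2\mu.$$

Thus $\Gamma_{k+1}\in\mathcal U$, and (6.1) follows by induction. ∎

The following connected regular graphs have perfect codes:

- every complete graph, with any single vertex as the code;
- the periodic band pattern with odd bandwidth $m$, when $m$ divides $n$, with every $m$-th vertex as the code;
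- the periodic five-point grid, when both periods are divisible by 5, with the code $\{(i,j):i+2j\equiv0\pmod5\}$.

To collect the results, call Algorithm B *locally Q-superlinear* for $f$ if it converges Q-superlinearly from all pairs in some neighborhood of $(x^*,H)$. For $0<\delta<1/2$, define its local worst-case rate by

$$R_f(\delta)=\lim_{\varepsilon\downarrow0}\ \sup\Bigl\{\limsup_k\|x_k\|^{1/k}:\ \|x_0\|<\varepsilon,\ B_0\in W,\ \|B_0-H\|_F\le\delta\Bigr\}.$$

Recall that $\lambda_{\min}(H)=1$.

**Corollary 6.2** Let $m\ge2$, $M\ge2$ and $\kappa>1$.

(a) Algorithm B is locally Q-superlinear for all problems (1.1) with at most $m$ pattern entries per row and $\kappa(H)<\kappa$ if and only if

$$M^2\ge\max\Bigl\{m,\ (m-1)\frac{(\kappa+1)^2}{4\kappa}\Bigr\}.\tag{6.2}$$

(b) Let $M^2\ge m$ and $0<\delta<1/2$. For the full $m\times m$ pattern,

$$\sup_{f:\ \kappa(H)<\kappa}R_f(\delta)=\begin{cases}0,&\kappa\le\kappa_*,\\[4pt]\dfrac{\delta\,p(\tau,\kappa)}{1-\delta\,p(\tau,\kappa)},&\kappa>\kappa_*.\end{cases}\tag{6.3}$$

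For every pattern with at most $m$ entries per row, the right side is an upper bound once $p(\tau,\kappa)$ is replaced by $p(\hat\tau,\kappa)$.

(c) Let $M^2>m$, and fix a connected graph $G$ with $|N_i|\le m$ for all $i$. In the sufficient condition $\kappa(H)<\kappa_*$ for local Q-superlinear convergence, the constant $\kappa_*$ is best possible for $G$ if and only if $G$ is $(m-1)$-regular and has a perfect code.

Proof: (a) Condition (6.2) says that $M^2\ge m$ and $\kappa\le\kappa_*$. Theorem 5.2 proves sufficiency. If (6.2) fails, apply Theorem 6.1(a) to the complete graph on $m$ vertices, with $\eta$ and $x_0$ arbitrarily small.

(b) The zero value follows from Theorem 5.2. The other upper bounds follow from Lemma 2.3 and Theorem 5.3 by letting $\delta'\downarrow\delta$. For the lower bound, use Theorem 6.1(a) with $\eta=\delta$ and let $p_1\to p$.

(c) If $G$ has the stated form, apply Theorem 6.1. Otherwise Lemma 2.4 gives $\tau_G<\tau$. Theorem 5.2 then applies up to the larger constant $\chi(\tau_G)$. ∎

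## 7. CONCLUSION

The deletion rule of [8] can destroy local convergence when the gradient difference is taken along the full step. When it is taken along the truncated step, the method is locally linear for every $M\ge2$. It is superlinear throughout a class of problems exactly when (6.2) holds. For large $\kappa$ this requires $M$ to be at least about $\frac12\sqrt{(m-1)\kappa}$, independently of the dimension.

The transition is abrupt. As soon as $\kappa$ exceeds $\kappa_*$, the worst-case rate (6.3) jumps from zero to more than $\delta(m-1)/(2M^2)$.

We have not decided the boundary case $\kappa(H)=\kappa_*$. Nor have we found the exact threshold for individual patterns outside the extremal family of Corollary 6.2(c), or the exact linear rate for patterns that are not full.
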